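# A Short Proof of the Oracle Inequalities for Modulation Estimators with Independent Heteroscedastic Errors

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of Serban's oracle inequalities for modulation estimators in a heteroscedastic means model. The errors are independent and centered, with bounded standardized fourth moments. The modulators form any closed subset of $[0,1]^n$ containing $0$, and the variance estimator is arbitrary. After symmetrization, the proof consists of one rounding inequality and one integration. It quotes no maximal inequality, and all constants are explicit. The original statement needs two corrections, which we show to be unavoidable: the variance estimation error must have coefficient 2 in two of the three inequalities, and the remaining one needs an extra term for degenerate classes. The bounds extend to correlated normal errors at the cost of the largest eigenvalue of the correlation matrix.

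**Key words and phrases:** heteroscedastic means model, modulation estimator, oracle inequality, unbiased risk estimation, uniform entropy, Frullani integral.

## 1 Introduction

Our aim is to prove the main theorem of Serban (n.d., Theorem 1) from first principles. That theorem underlies a method for clustering curves through their estimated Fourier coefficients. The coefficients are shrunk by a vector of weights, called a modulator, which minimizes an estimated risk over a class $\mathcal F$. The theorem states that the loss, the estimated risk and the risk of the selected modulator are all close to the best risk in $\mathcal F$. The error is governed by a uniform entropy integral.

The original proof adapts the homoscedastic argument of Beran and Dümbgen (1998), the closest earlier work. It enlarges $\mathcal F$ to the class of products $\{fg: f,g\in\mathcal F\}$, applies a maximal inequality to two processes on that class, and requires a comparison of the entropies of the two classes. Most of the work lies in the quoted maximal inequality, which rests on symmetrization and a chaining construction (Pisier, 1983; Pollard, 1990). Products can be avoided with the contraction principle (Ledoux and Talagrand, 1991), but one then still needs the entropy bound of Dudley (1967). The recent refinement by Liu (2025) also takes that bound as an input.

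We work on $\mathcal F$ itself and study one function of a real variable. Let $N(u)$ be the uniform covering number, and let $M(u)$ be the largest expected maximum of the symmetrized process over any $N(u)$ points of $\mathcal F$. Rounding these points once gives, after normalization,

$$M(u)-M(eu)\le eu\sqrt{2\log N(u)}.$$

Integrate against $du/u$. The left side is a Frullani integral, equal to the expected maximum over $\mathcal F$. The right side is $e\sqrt2$ times the entropy integral. Thus we need no product class, contraction principle, Orlicz norm, sequence of linked nets, or comparison of a series with an integral.

Several ingredients are borrowed. The risk expansions and the data-dependent metric appear in Beran and Dümbgen (1998) and in Serban's paper. Symmetrization and the absorption of Lipschitz constants into the metric are standard (van der Vaart and Wellner, 1996). So is the exponential bound for a finite maximum (see Massart, 2000). Comparing neighboring scales is the idea of Kolmogorov and Dudley, and iterating the display above would give back their chaining sum. What we add is the use of $M$ and its integration in place of that construction, a form we have not found in the literature.

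Sections 2 and 3 give the model and the results. Section 4 shows why the original statement must be corrected. The proofs are in the Appendix.

## 2 Model

We observe

$$Z_i=\theta_i+\xi_i,\qquad \xi_i=\frac{\gamma_i}{\sqrt n}E_i,\qquad i=1,\dots,n, \tag{1}$$

with $\theta$ and $\gamma$ unknown. Unless stated otherwise,

$$E_1,\dots,E_n\text{ are independent},\qquad \mathbb E E_i=0,\quad \mathbb E E_i^2=1,\quad \mathbb E E_i^4\le\kappa<\infty. \tag{2}$$

Serban's theorem does not list these conditions, but its proof uses them. The first two moments enter the risk formula, independence enters the maximal inequality, and $\kappa$ is absorbed into the constant. We do not require the errors to be normal or identically distributed.

Let $\hat\gamma_i^2$ be any estimators of $\gamma_i^2$. They may depend on $Z$ in any way. We write

$$v_i=\frac{\gamma_i^2}{n},\qquad \hat v_i=\frac{\hat\gamma_i^2}{n},\qquad \Delta=\sum_{i=1}^n|\hat v_i-v_i|,$$

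$$\tau=\sqrt{(\kappa-1)\sum_{i=1}^n v_i^2}+2\sqrt{\sum_{i=1}^n v_i\theta_i^2}.$$

## 3 Modulation

A modulator $f\in[0,1]^n$ defines the estimator $fZ=(f_iZ_i)_{i\le n}$. Its loss is $L(f)=\|fZ-\theta\|^2$. Its risk and estimated risk are

$$R(f)=\sum_{i=1}^n\big\{v_if_i^2+\theta_i^2(1-f_i)^2\big\},\qquad
\hat R(f)=\sum_{i=1}^n\big\{\hat v_if_i^2+(Z_i^2-\hat v_i)(1-f_i)^2\big\}.$$

Fix a nonempty class $\mathcal F\subset[0,1]^n$. For a probability vector $Q$, put $d_Q(f,h)^2=\sum_iQ_i(f_i-h_i)^2$. A $u$-net is a set $T\subset\mathcal F$ such that every point of $\mathcal F$ is at $d_Q$-distance at most $u$ from a point of $T$. The uniform covering number $N(u)$ is the least integer such that, for every $Q$, some $u$-net has at most $N(u)$ points. Set

$$J=J(\mathcal F)=\int_0^1\sqrt{\log N(u)}\,du .$$

Since $d_Q$ is dominated by the maximum norm, $N(u)\le\lceil 1/u\rceil^n$. Hence $J<\infty$, and $N(u)=1$ for $u\ge1$. Allowing net points outside $\mathcal F$ would change $J$ by at most a factor of 2.

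**Theorem 1** *Assume (1) and (2), with any $\theta\in\mathbb R^n$. Let $\mathcal F\subset[0,1]^n$ be closed and contain $0$. Let $\tilde f$ minimize $R$ over $\mathcal F$, and let $\hat f$ be a measurable minimizer of $\hat R$ over $\mathcal F$. Then*

$$\mathbb E|L(\hat f)-R(\tilde f)|\le 44J\tau+2\,\mathbb E\Delta, \tag{3}$$

$$\mathbb E|\hat R(\hat f)-R(\tilde f)|\le (1+22J)\tau+\mathbb E\Delta, \tag{4}$$

$$\mathbb E|R(\hat f)-R(\tilde f)|\le 22J\tau+2\,\mathbb E\Delta. \tag{5}$$

The original statement takes $\theta$ in a Sobolev ball and bounds all three quantities by

$$B=CJ\left(\sqrt{\sum_{i=1}^n\frac{\gamma_i^4}{n^2}}+\sqrt{\sum_{i=1}^n\frac{\gamma_i^2}{n}\theta_i^2}\right)+\mathbb E\Delta .$$

With $C=44\max(2,\sqrt{\kappa-1})$ we have $44J\tau+\mathbb E\Delta\le B$. Our bounds can therefore exceed $B$ in only two respects.

1. In (3) and (5), $\mathbb E\Delta$ has coefficient 2. Example 1 shows that both inequalities are false with any smaller coefficient, whatever the constant $C$.

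2. In (4) there is an additional $\tau$. Example 2 shows that it cannot be omitted for all classes. It can be omitted if some modulator has a coordinate equal to 1, as in the projection class used for clustering, with $0$ adjoined. A point mass $Q$ then gives $N(u)\ge2$ for $u<1/2$. So $J>1/3$ and $1+22J\le25J$, and (4) holds with the bound $B$.

For normal errors, independence can be relaxed.

**Corollary 1** *In Theorem 1, replace (2) by the assumption that $(E_1,\dots,E_n)$ is a centered normal vector with unit variances, whose correlation matrix has largest eigenvalue at most $\rho$. Then (3)–(5) hold with $\kappa=3$ and with $\rho\tau$ in place of $\tau$.*

This matters for curves, because the Fourier coefficients of heteroscedastic noise are generally correlated. Suppose that $Y_j=s(t_j)+\sigma(t_j)\epsilon_j$ for $j\le n$, with independent standard normal $\epsilon_j$ and $\sigma(t_j)>0$. Let $Z_i=n^{-1}\sum_jY_j\phi_i(t_j)$, where the matrix $(\phi_i(t_j)/\sqrt n)$ is orthogonal, and let $\theta_i$ and $v_i$ be the exact mean and variance of $Z_i$. The covariance matrix of $Z$ has eigenvalues $\sigma^2(t_j)/n$, and each $v_i$ is at least the smallest of them. So Corollary 1 applies with $\rho=\max_j\sigma^2(t_j)/\min_j\sigma^2(t_j)$.

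The same estimate gives Serban's Theorem 2 with its original bound $B$. Convexity is also assumed in the original proof.

**Theorem 2** *Under the assumptions of Theorem 1, suppose that $\mathcal F$ is convex. Then both*

$$\mathbb E\sum_{i=1}^nZ_i^2(\hat f_i-\tilde f_i)^2\qquad\text{and}\qquad \mathbb E\sum_{i=1}^n(v_i+\theta_i^2)(\hat f_i-\tilde f_i)^2$$

*are at most $44J\tau+\mathbb E\Delta$.*

## 4 Examples

In all three examples $\theta=0$, $\gamma_i=1$, and each $E_i$ is standard normal. Thus $\theta$ lies in every Sobolev ball, $R(\tilde f)=0$ and $\tau=\sqrt{2/n}$. The errors are independent in the first two examples. Write $\mathbf 1=(1,\dots,1)$.

**Example 1: the coefficient 2 is optimal.** Take $\mathcal F=\{0,\mathbf 1\}$, so that $J=\sqrt{\log2}$. Fix $a\in(0,1/2)$ and, for $n\ge2$, an event $A_n=\{Z_1>z_n\}$ of probability $n^{-1/4}$. Let all $\hat\gamma_i^2$ equal $a$ on $A_n$ and $1$ elsewhere. This estimator is consistent, and $\mathbb E\Delta=(1-a)n^{-1/4}$.

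On $A_n$ we have $\hat R(\mathbf 1)-\hat R(0)=2a-\|Z\|^2$. By Chebyshev's inequality, $\mathbb P(\|Z\|^2\le2a)=O(1/n)$. So with probability at least $n^{-1/4}-O(1/n)$ we have $\hat f=\mathbf 1$, $L(\hat f)=\|Z\|^2>2a$ and $R(\hat f)=1>2a$. A bound $O(n^{-1/2})+c\,\mathbb E\Delta$ in (3) or (5) therefore forces $c\ge2a/(1-a)$. Letting $a\uparrow1/2$ gives $c\ge2$.

**Example 2: the extra term in (4).** Take $\mathcal F=\{0\}$ and $\hat\gamma=\gamma$. Then $B=0$, whereas $\hat R(\hat f)-R(\tilde f)=\|Z\|^2-1$ is almost surely nonzero.

**Example 3: dependence must be restricted.** Take $E_1=\dots=E_n$, $\mathcal F=\{0,\mathbf 1\}$ and $\hat\gamma=\gamma$. The left side of (5) equals $\mathbb P(E_1^2>2)$ for every $n$, whereas $B\to0$.

## 5 Discussion

The proof of Theorem 1 uses no probabilistic tools beyond the inequalities of Jensen and Cauchy–Schwarz and the bound $\cosh x\le e^{x^2/2}$. A single lemma controls both the loss and the estimated risk, and it also gives Corollary 1 and Theorem 2.

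If $\kappa$, $\max_i\gamma_i^2$ and $\|\theta\|$ stay bounded, then $\tau=O(n^{-1/2})$. The bounds in Theorems 1 and 2 then tend to zero whenever $J=o(\sqrt n)$ and $\mathbb E\Delta\to0$.

We do not claim the further conclusion of Serban's Corollary 1, that the ratio of the maximal risk to the minimax risk tends to one. It needs additional hypotheses: the class $\{0\}$ satisfies the entropy condition, but its estimator is not even consistent. For sharp minimax adaptation, see Efromovich and Pinsker (1996), and the oracle inequalities for finite classes in Cavalier et al. (2002) and Galtchouk and Pergamenshchikov (2010).

## Appendix

**Proof of Theorem 1:** Put $U_i=\xi_i^2-v_i$ and $W_i=2\theta_i\xi_i$. These variables are centered, and

$$\Big(\sum_i\mathbb EU_i^2\Big)^{1/2}+\Big(\sum_i\mathbb EW_i^2\Big)^{1/2}\le\tau. \tag{6}$$

Expanding the squares gives $L-R=H_1$ and $\hat R-R=H_2+\ell$, where

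$$H_1(f)=\sum_i\big\{f_i^2U_i+(f_i^2-f_i)W_i\big\},\qquad H_2(f)=\sum_i(1-f_i)^2(U_i+W_i),$$

$$\ell(f)=\sum_i(2f_i-1)(\hat v_i-v_i),\qquad |\ell(f)|\le\Delta .$$

Let $\omega_j=\max_{\mathcal F}H_j-\min_{\mathcal F}H_j$. Since $\hat f$ and $\tilde f$ are minimizers, $0\in\mathcal F$ and $H_1(0)=0$,

$$\begin{aligned}
0\le R(\hat f)-R(\tilde f)&\le(\hat R-R)(\tilde f)-(\hat R-R)(\hat f)\le\omega_2+2\Delta,\\
|L(\hat f)-R(\tilde f)|&\le|H_1(\hat f)|+R(\hat f)-R(\tilde f)\le\omega_1+\omega_2+2\Delta,\\
|\hat R(\hat f)-R(\tilde f)|&\le\max_{\mathcal F}|\hat R-R|\le|H_2(0)|+\omega_2+\Delta .
\end{aligned}$$

The theorem thus follows from

$$\mathbb E|H_2(0)|\le\tau,\qquad \mathbb E\omega_1\le22J\tau,\qquad \mathbb E\omega_2\le22J\tau. \tag{7}$$

The first bound follows from (6), independence and Cauchy–Schwarz. For the other two, apply the next lemma to $\pm H_1$ and $\pm H_2$.

**Lemma 1** *Under the assumptions of Theorem 1, let $p,q:[0,1]\to\mathbb R$ be 2-Lipschitz, and let $H(f)=\sum_i\{p(f_i)U_i+q(f_i)W_i\}$. Then $\mathbb E\max_{\mathcal F}H\le4eJ\tau\le11J\tau$.*

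**Proof of Lemma 1:** *Symmetrization.* Let $\xi'$ be an independent copy of $\xi$, with corresponding $U_i'$ and $W_i'$. The function

$$g_i(t)=p(t)(U_i-U_i')+q(t)(W_i-W_i')$$

is Lipschitz with constant $k_i=2|U_i-U_i'|+2|W_i-W_i'|$. By (6), $\mathbb E\|k\|\le2\sqrt2\,\tau$.

We have $H(f)=\mathbb E[\sum_ig_i(f_i)\mid\xi]$. Exchanging $\xi_i$ with $\xi_i'$ preserves the joint law and changes only the sign of $g_i$. Hence, for fair signs $\eta_i$ independent of each other and of $(\xi,\xi')$,

$$\mathbb E\max_{\mathcal F}H\le\mathbb E\max_{f\in\mathcal F}\sum_ig_i(f_i)=\mathbb E\max_{\mathcal F}X,\qquad X(f)=\sum_i\eta_ig_i(f_i).$$

It therefore suffices to show, for fixed $\xi$ and $\xi'$, that

$$\mathbb E_\eta\max_{\mathcal F}X\le e\sqrt2\,J\,\|k\|. \tag{8}$$

If $k=0$, then $X$ is centered and does not depend on $f$, so (8) holds. Otherwise rescale the $g_i$ so that $\|k\|=1$, and take $Q_i=k_i^2$. For $f,h\in\mathcal F$ and $\lambda>0$,

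$$\mathbb E_\eta e^{\lambda(X(f)-X(h))}=\prod_i\cosh\big(\lambda\{g_i(f_i)-g_i(h_i)\}\big)\le e^{\lambda^2d_Q(f,h)^2/2}. \tag{9}$$

*Rounding.* For $u>0$ define

$$M(u)=\sup\Big\{\mathbb E_\eta\max_SX:\ S\subset\mathcal F,\ 1\le|S|\le N(u)\Big\}.$$

Take any such $S$ and an $(eu)$-net $T$ with $|T|\le N(eu)$. Round each $f\in S$ to a nearest point $\pi f\in T$. Then

$$\max_SX\le\max_TX+\frac1\lambda\log\sum_{f\in S}e^{\lambda(X(f)-X(\pi f))}.$$

By Jensen's inequality and (9), the right side has expectation at most $M(eu)+\lambda^{-1}\log N(u)+\lambda(eu)^2/2$. Taking the infimum over $\lambda$ and the supremum over $S$ gives

$$M(u)-M(eu)\le eu\sqrt{2\log N(u)}. \tag{10}$$

*Integration.* The function $M$ is bounded and nonincreasing. It vanishes for $u\ge1$, because $N(u)=1$ there and each $X(f)$ is centered. So for every $\delta>0$, a change of variable and (10) give

$$M(e\delta)\le\int_\delta^{e\delta}M(u)\,\frac{du}{u}=\int_\delta^\infty\{M(u)-M(eu)\}\,\frac{du}{u}\le e\sqrt2\,J .$$

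By Cauchy–Schwarz, $|X(f)-X(h)|\le\sqrt n\,d_Q(f,h)$. Taking $S$ to be an $(e\delta)$-net with at most $N(e\delta)$ points therefore gives $\mathbb E_\eta\max_{\mathcal F}X\le M(e\delta)+\sqrt n\,e\delta$. Letting $\delta\to0$ proves (8), and with it Lemma 1 and Theorem 1. ∎

**Proof of Corollary 1:** Independence was used only to obtain (7). We recover (7) by adding independent noise, a standard device for comparing normal laws (Anderson, 1955).

Let $\Sigma$ be the covariance matrix of $\xi$. By assumption $\rho\,\mathrm{diag}(v)-\Sigma$ is positive semidefinite, and $\rho\ge1$. Let $\zeta$ be centered normal with this covariance and independent of $\xi$. Then $\xi^*=\xi+\zeta$ has independent $N(0,\rho v_i)$ coordinates, and

$$\mathbb E[\xi_i^{*2}-\rho v_i\mid\xi]=U_i,\qquad \mathbb E[2\theta_i\xi_i^*\mid\xi]=W_i .$$

Let stars denote quantities built from $\xi^*$ and its variances $\rho v_i$. Then $H_j(f)=\mathbb E[H_j^*(f)\mid\xi]$. By Jensen's inequality, $\mathbb E\omega_j\le\mathbb E\omega_j^*$ and $\mathbb E|H_2(0)|\le\mathbb E|H_2^*(0)|$. Applying (7) to $\xi^*$, for which $\tau^*\le\rho\tau$, gives (7) for $\xi$ with $\rho\tau$ in place of $\tau$. ∎

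**Proof of Theorem 2:** As in the original proof, we use first-order conditions on the segment joining the two minimizers. Put $b=\hat f-\tilde f$, $r(t)=R(\tilde f+tb)$ and $\hat r(t)=\hat R(\tilde f+tb)$. Convexity of $\mathcal F$ gives $\hat r'(1)\le0\le r'(0)$. Hence

$$2\sum_iZ_i^2b_i^2=\hat r'(1)-\hat r'(0)\le(r-\hat r)'(0),$$

$$2\sum_i(v_i+\theta_i^2)b_i^2=r'(1)-r'(0)\le(r-\hat r)'(1).$$

Now $\hat r-r$ is the sum of the quadratic $P(t)=H_2(\tilde f+tb)$ and an affine function whose slope is at most $2\Delta$ in absolute value. Every quadratic satisfies

$$P'(0)=3\{P(\tfrac12)-P(0)\}+\{P(\tfrac12)-P(1)\}.$$

So $|P'(0)|\le4\omega_2$, and by reflection $|P'(1)|\le4\omega_2$. Both sums in the theorem are therefore at most $2\omega_2+\Delta$, and (7) completes the proof. ∎
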